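# Adversarial Robust Low Rank Matrix Estimation: Limits of Data-Driven Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasai and Fujisawa bounded the error of low rank matrix estimation when an adversary, who sees the whole sample, alters $o$ of the $n$ outputs. Their bounds involve the rank, so a user who knows only an upper bound $\bar r$ must evaluate them at $\bar r$. We determine, up to logarithmic factors, how far the data can improve this guarantee when the true rank $r$ is smaller. Without outliers, $\bar r$ can be replaced by $r$. With outliers, in the completion of a $d\times d$ matrix, it can be replaced by

$$\inf_{p=1,2,\dots}\ \bar r^{\,1-1/p}\Big(r+\frac{o}{\min\{(n/d)^p,\sqrt n\}}\Big)^{1/p}$$

and by nothing smaller. Every $p$ gives the rate in some regime. In matrix compressed sensing the answer is $\min\{\bar r,\,r+o/\sqrt n\}$. In both models, outliers too few to affect the estimation rate can rule out any improvement. The lower bounds are unconditional and apply to all procedures.

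**Keywords:** robustness, matrix completion, compressed sensing, confidence set, minimax lower bound.

## 1. Introduction

A low rank matrix can be estimated from far fewer observations than it has entries [12, 19]. Following work on the lasso [6], this has been extended to the model

$$y_i=\langle X_i,B^*\rangle+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n. \tag{1.1}$$

Here $B^*\in\mathbb R^{d\times d}$ has rank at most $r$, and $\theta^*$ has at most $o$ nonzero coordinates. An adversary chooses $\theta^*$ after seeing all covariates and noises. Sharpening the results of Thompson [22], Sasai and Fujisawa [21] bounded the squared Frobenius error of the Huber estimator with a nuclear norm penalty. Up to logarithmic factors, their bounds are

$$\frac{rd}{n}+\Big(\frac on\Big)^2\qquad\text{and}\qquad\frac{rd}{n}+\frac on \tag{1.2}$$

for compressed sensing and for completion with light-tailed noise, respectively.

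When $r$ is known, only logarithmic factors can be gained in (1.2). Usually one knows just an upper bound $\bar r$, and the guarantee that can be reported is (1.2) with $\bar r$ in place of $r$. It may exceed the true error by a power of $d$. For $o=0$ this loss is avoidable: in both models, the data yield an error bound that is valid for all ranks and has the size given by the true rank [4, 5]. In completion, the construction uses entries that are sampled more than once. This is the feature of trace regression that [21, Section 3.3] contrasts with the Bernoulli model.

We show that the adversary of (1.1) changes the answer. The smallest squared error bounds that can be reported are, up to logarithmic factors,

$$\min\Big\{\bar r,\ r+\frac{o}{\sqrt n}\Big\}\frac dn+\Big(\frac on\Big)^2\qquad\text{and}\qquad r_{\rm eff}\frac dn+\frac on, \tag{1.3}$$

where $r_{\rm eff}$ is the infimum displayed in the abstract. Its $p$th term comes from the cycles of length $2p$ in the bipartite graph of observed entries. Repeated entries are the case $p=1$. Short cycles carry the strongest evidence of a weak signal of high rank. However, there are few of them, so they are also the cheapest to corrupt.

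Section 2 states the results and Section 3 compares them with earlier work. Section 4 gives the key propositions and lemmas. The proofs are in the Appendix.

## 2. Results

Put $\ell=\log d$ and $m=n/d$. Throughout, $d$ exceeds a numerical constant and

$$d\ell^4\le n\le d^2,\qquad 1\le r\le\bar r\le d,\qquad 0\le o\le n.$$

The letters $c,C$ denote positive numerical constants whose values may vary. We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear, operator and entrywise maximum norms.

**Definition 2.1.** Fix one of the two assumptions below. A pair of statistics $(\hat B,\hat R)$ is *valid* if

$$\mathbb P(\|\hat B-B^*\|_{\rm F}\le\hat R)\ge0.9$$

for every model with $\operatorname{rank}B^*\le\bar r$ and every adversary. Let $R^*$ be the infimum of the numbers $R$ for which some valid pair satisfies $\mathbb P(\hat R\le R)\ge0.9$ for every model with $\operatorname{rank}B^*\le r$ and every adversary.

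A valid pair is thus an honest confidence ball. It may depend on $r$, $\bar r$ and $o$.

### 2.1. Adversarial matrix compressed sensing

**Assumption 2.1.** The entries of the $X_i$ are independent $N(0,1)$ variables. The $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates, with $\sigma\le1$ unknown. Also $\|B^*\|_{\rm F}\le1$.

**Theorem 2.1.** *Under Assumption 2.1, let*

$$\psi_{\rm cs}(r)=\min\Big\{1,\ \min\Big\{\bar r,\ r+\frac o{\sqrt n}\Big\}\frac dn+\Big(\frac on\Big)^2\Big\}.$$

*Then $c\,\psi_{\rm cs}(r)\le(R^*)^2\le\ell^4\psi_{\rm cs}(r)$. One pair, which does not depend on $r$, attains the upper bound.*

**Remark 2.1.** Outliers affect the estimation rate (1.2) once $o$ exceeds $\sqrt{rdn}$. They affect the reported bound once $o$ exceeds $r\sqrt n$. For $o\ge\bar r\sqrt n$, nothing beyond logarithmic factors can be gained over the bound of [21] at rank $\bar r$.

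### 2.2. Adversarial matrix completion

**Assumption 2.2.** We have $X_i=d\varepsilon_iE_i$, where $E_i$ is the indicator matrix of a uniform location $e_i\in\{1,\dots,d\}^2$ and $\varepsilon_i$ is an independent uniform sign. The pairs $(X_i,\xi_i)$ are i.i.d., $\mathbb E[\xi_i\mid X_i]=0$, and $|\langle X_i,B^*\rangle+\xi_i|\le1$.

This implies $\|B^*\|_\infty\le1/d$ and $\|B^*\|_{\rm F}\le1$. For integers $p\ge1$, put

$$\nu_p=\min\{m^p,\sqrt n\},\qquad r_{\rm eff}(r)=\inf_{p\ge1}\ \bar r^{\,1-1/p}\Big(r+\frac o{\nu_p}\Big)^{1/p}. \tag{2.1}$$

The function $r_{\rm eff}$ is nondecreasing, and $r\le r_{\rm eff}(r)\le\bar r$.

**Theorem 2.2.** *Under Assumption 2.2, let*

$$\psi_{\rm mc}(r)=\min\Big\{1,\ r_{\rm eff}(r)\frac dn+\frac on\Big\}.$$

*Then $c\,\ell^{-3}\psi_{\rm mc}(r)\le(R^*)^2\le\ell^{10}\psi_{\rm mc}(r)$. One pair, which does not depend on $r$, attains the upper bound.*

**Remark 2.2.** The term $p=1$ of (2.1) is $r+o/m$, and all other terms are at least $\sqrt{r\bar r}$. For $\bar r\gg r$, the loss therefore begins at $o\approx rn/d$. The estimation rate is unaffected until $o\approx rd$.

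For example, let $r=1$, $n=d^{1.1}$ and $\bar r=o=d^{0.2}$. Up to logarithmic factors, the attainable squared error is $d^{-0.1}$. Yet no valid bound improves on the trivial pair $(0,1)$ by more than a logarithmic factor.

**Remark 2.3.** No term of (2.1) can be dropped. Let $r=1$, $\bar r\le m$ and $o=m^p\le\sqrt n$. The terms with index below $p$ are then at least $\bar r$, and $r_{\rm eff}\asymp\bar r^{\,1-1/p}$. As $o$ passes through $m,m^2,m^3,\dots$, the price of not knowing the rank passes through $1,\bar r^{1/2},\bar r^{2/3},\dots$. For $o\ge\bar r\sqrt n$ we always have $r_{\rm eff}=\bar r$.

The loss arises because an outlier may depend on the other samples.

**Proposition 2.1.** *Under Assumption 2.2, restrict the adversary so that the observed pairs $(X_i,y_i)$ are i.i.d. and each output is altered with probability at most $o/n$. Then some pair is valid for $\bar r=d$ and satisfies $\hat R^2\le\ell^3(rd/n+o/n)$ with probability at least $0.9$ whenever $\operatorname{rank}B^*\le r$.*

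**Remark 2.4.** Our two assumptions are special cases of Assumptions 2.1 and 2.4 of [21], the second with Huber threshold at least $2$. The lower bounds therefore hold for the larger classes considered there. The proofs show that they remain true if $\hat R$ is required to be small only on uncontaminated data. They use the fact that the noise level is not known exactly, as in [21].

The upper bounds in Theorems 2.1 and 2.2 serve to show that the lower bounds are sharp. We do not claim that they are attained in polynomial time, and the powers of $\ell$ are not optimized.

## 3. Related works

### 3.1. Estimation with adversarial outputs

Upper bounds appear in [6, 21, 22], and [11] gives minimax rates for completion with corrupted entries. Statistical and computational limits under contaminated responses are studied in [8]. These works concern the error itself, and not the bounds on it that can be computed from the data.

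### 3.2. Confidence sets

The closest results are [4] and [5], which treat $o=0$. The latter also shows that adaptation to the rank fails in the Bernoulli model with unknown variance, where no entry is repeated. The works [7, 15] consider adaptation to an unknown contamination level. Here that level is known and the rank is not. Lemma 4.1 is a version of the usual passage from confidence sets to tests; see [20].

### 3.3. Robust testing

Contamination makes testing a Gaussian mean harder [9]. The rate for adaptive adversaries, and its separation from the oblivious rate, are given in [3, 18]. For $\bar r=d$, the term $od/n^{3/2}$ in Theorem 2.1 is the regression analogue of that rate. We know of no earlier version with a rank constraint, and of no counterpart to (2.1).

### 3.4. Techniques

Lemma 4.2 is a blockwise form of Marton's coupling [16]. Expanding a likelihood ratio over cycles is familiar from block models [17]. Priors with matching moments go back to [2, 14]. Sums over cycles are used to estimate Schatten norms from clean data in [10, 13].

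Our lower bounds add two steps to these tools. We exchange one rank-one component at a time, and we charge each observation according to the shortest cycle through it.

## 4. Key propositions and lemmas

Let $y^\circ$ denote the vector of outputs before contamination. In completion, we multiply the $i$th output by the known sign $\varepsilon_i$. Then $y_i^\circ\in[-1,1]$ has conditional mean $M_{e_i}$, where $M=dB^*$.

### 4.1. General lemmas

A *prior* is a distribution on pairs consisting of a matrix and a noise law.

**Lemma 4.1.** *Let $\mathcal S$ be a set of matrices of rank at most $r$. Suppose that two priors $\Pi',\Pi$ have the following properties.*

1. *With $\Pi'$-probability at least $0.9$, the model satisfies the assumption and its matrix lies in $\mathcal S$.*
2. *With $\Pi$-probability at least $0.9$, the model satisfies the assumption, and its matrix has rank at most $\bar r$ and Frobenius distance more than $2R$ from $\mathcal S$.*
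3. *The two laws of $y^\circ$ given the covariates can be coupled so that the vectors differ in more than $o$ coordinates with overall probability at most $0.1$.*

*Then $R^*\ge R$.*

For laws $P,Q$ on $\mathbb R^n$, let $\mathsf W(P,Q)$ be the least expected number of unequal coordinates over all couplings. This is a metric, and it is jointly convex. Let $P_G$ be the marginal of $P$ on the coordinates in $G$.

**Lemma 4.2.** *Let $U$ be a product law and let $\{1,\dots,n\}=G_1\supset\dots\supset G_p$. Then*

$$\mathsf W\big(P,\ P_{G_p}\otimes U_{G_p^c}\big)\le\sum_{j<p}\sqrt{\tfrac12\,|G_j\setminus G_{j+1}|\ {\rm KL}(P_{G_j}\|U_{G_j})}.$$

### 4.2. Adversarial matrix compressed sensing

From now on, $u,v$ and their indexed copies are independent and uniform on $\{\pm1\}^d$.

**Proposition 4.1.** *Let $0\le s\le1/8$ and $\tau^2=s/m$. Given the covariates, let $Q^X$ be the law of the vector with coordinates $\tau\langle X_i,uv^\top/d\rangle+\sqrt{1-\tau^2}\,g_i$, where $g\sim N(0,I_n)$. Then*

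$$\mathbb E\,\mathsf W\big(Q^X,N(0,I_n)\big)\le5s\sqrt n.$$

### 4.3. Adversarial matrix completion: lower bound

View $e_1,\dots,e_n$ as the edges of a bipartite multigraph on the rows and columns. A pair of equal locations is a cycle of length two. Call the graph *typical* if it has at most $(10m)^{2j}$ cycles of length $2j$ for every $j\ge1$.

Given the graph, let $P_M$ be the law of $n$ independent signs with means $M_{e_i}$. Means outside $[-1,1]$ are first clipped to that interval. For a probability measure $\mu$ on $[0,1/2]$, let $Q_\mu$ be the average of $P_D$ over

$$D=\sqrt{x/(30m)}\;uv^\top,\qquad x\sim\mu. \tag{4.1}$$

**Proposition 4.2.** *Let $1\le p\le J$ be integers, $0<\eta\le1/2$, and $s=\eta/(4J^2)$. There are nonnegative measures $\omega_+,\omega_-$ on $[0,1/2]$, with masses $|\omega_\pm|\le\eta^p$, such that*

$$\mu=\tfrac12\delta_s+\tfrac12\omega_-+\tfrac12(1-|\omega_-|)\delta_0,\qquad\mu'=\tfrac12\omega_++(1-\tfrac12|\omega_+|)\delta_0$$

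*satisfy, on every typical graph,*

$$\mathsf W(Q_\mu,Q_{\mu'})\le2\sum_{j<p}(20\eta)^j\nu_j+n2^{-J}.$$

**Remark 4.1.** Under $\mu$, a weak component is present half of the time. Under $\mu'$, a component is present only rarely. The rare components imitate the weak one on long cycles, and the adversary removes the difference on short cycles.

### 4.4. Adversarial matrix completion: upper bound

Let $p_0=\lceil\ell\rceil$. Take disjoint batches $I_1,\dots,I_{2p_0}$, each of $n_0=\lfloor n/(2p_0)\rfloor$ samples. With a large numerical constant $C_0$, put

$$\lambda=C_0\sqrt m,\qquad\beta=\frac{n_0}{d^2\lambda},\qquad Y_k(w)=\frac1\lambda\sum_{i\in I_k}w_iE_i,\qquad S=\beta M,\qquad N_k=Y_k(y^\circ)-S.$$

The $N_k$ are independent and centred. Let $\mathcal T$ be the set of $\theta\in[-2,2]^n$ with at most $2o$ nonzero coordinates.

Write $[A]$ for the matrix $A$ with its singular values capped at $6$. Write ${\rm clip}_t(A)$ for $A$ with its entries clipped to $[-t,t]$. For a tuple $(A_k)$, define

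$$\Phi_p\big((A_k)\big)=[A_2][A_3]^\top[A_4]\cdots[A_{2p}],\qquad t_p=\ell^{4p}\big(d^{-1/2}+m^{1/2-p}\big).$$

**Definition 4.1.** A tuple $(N_k')_{k\le2p_0}$ is *quiet* if $\|N_k'\|_{\rm op}\le1$ for all $k$, and

$$\Big\langle N_1',\ {\rm clip}_{t_p}\Phi_p\big((N_k'+Y_k(\theta))\big)\Big\rangle\le\ell^{6p}\Big(1+\frac o{\nu_p}\Big)\quad\text{for all }p\le p_0,\ \theta\in\mathcal T. \tag{4.2}$$

A matrix $S'$ is *feasible* if $\|S'\|_\infty\le\beta$ and $(Y_k(y')-S')$ is quiet for some $y'\in[-1,1]^n$ that differs from the observed outputs in at most $o$ coordinates.

Feasibility is determined by the observed data.

**Proposition 4.3.** *With probability at least $0.95$, the tuple $(N_k)$ is quiet. On this event, $S$ is feasible whatever the adversary does.*

**Proposition 4.4.** *Let $\operatorname{rank}S\le\bar r$. With probability at least $0.95$, the following holds for all $1\le r'\le\bar r$. Every feasible $S'$ of rank at most $r'$ satisfies*

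$$\|S'-S\|_{\rm F}^2\le C\ell^7\{r_{\rm eff}(r')+o/d\}.$$

# Appendix

## A. Structure of the appendix

Section B proves the general lemmas. Sections C and D contain the tools for the lower and upper bounds. Sections E–G prove the results of Section 2. The standard concentration inequalities used below can be found in [1, 23]. "With high probability" means with probability at least $1-C/\ell$.

## B. General arguments

**Proof of Lemma 4.1.** Suppose that a valid pair has $\mathbb P(\hat R\le R)\ge0.9$ on uncontaminated data of rank at most $r$. Consider the event

$$\mathcal E=\{\hat R\le R,\ \operatorname{dist}(\hat B,\mathcal S)\le R\}.$$

Under $\Pi'$ with no contamination, it has probability at least $0.9\times0.8>0.7$.

Under $\Pi$, let the adversary draw the second vector of the coupling, given the covariates and $y^\circ$. It substitutes this vector whenever at most $o$ changes are needed. Then $\mathcal E$ has probability at least $0.6$.

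For a matrix as in property 2, the event $\mathcal E$ implies $\|\hat B-B^*\|_{\rm F}>\hat R$. Validity therefore gives $\mathcal E$ probability at most $0.1+0.1$, a contradiction. ∎

**Proof of Lemma 4.2.** Order the coordinates so that each $G_j$ is an initial segment. Draw $y_{G_p}=y'_{G_p}$ from $P_{G_p}$. For each later $i$, draw $(y_i,y_i')$ from a maximal coupling of $P(\cdot\mid y_1,\dots,y_{i-1})$ and $U_i$. The two vectors have the required laws.

Let $\kappa_i$ be the expected Kullback–Leibler divergence between the two laws at step $i$. The inequalities of Pinsker and Jensen give $\mathbb P(y_i\ne y_i')\le\sqrt{\kappa_i/2}$. By the chain rule, the sum of $\kappa_i$ over $G_j\setminus G_{j+1}$ is at most ${\rm KL}(P_{G_j}\|U_{G_j})$. Apply the Cauchy–Schwarz inequality on each block. ∎

The next lemma records the standard lower bounds for estimation.

**Lemma B.1.** *We have $(R^*)^2\ge c\min\{1,rd/n+(o/n)^2\}$ in compressed sensing, and $(R^*)^2\ge c\min\{1,rd/n+o/n\}$ in completion.*

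**Proof.** Use $\sigma=1$ in the first model and the laws $P_M$ in the second.

By the Varshamov–Gilbert bound, there are at least $2^{rd/8}$ sign matrices of size $d\times r$, any two of which differ in at least $rd/8$ entries. Repeat each one $\lfloor d/r\rfloor$ times side by side and pad with zeros. Multiply the result by $\tau/d$, where $\tau^2=c\min\{1,rd/n\}$.

These matrices are $\tau/2$-separated, and their pairwise divergences are at most $Cn\tau^2$. For small $c$, Fano's inequality rules out an error below $\tau/4$ with probability $0.8$. Hence $R^*\ge\tau/4$.

For the terms in $o$, let $o\ge1$ and apply Lemma 4.1 with $\mathcal S=\{0\}$ and point priors.

- In compressed sensing, take a rank-one matrix of Frobenius norm $o/(10n)$.
- In completion, the first bound suffices unless $o>d\ge m$. In that case let $M$ equal $0.1$ on $\lfloor o/m\rfloor$ rows and zero elsewhere. Then $\|M/d\|_{\rm F}^2\ge co/n$.

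In each case, the coordinatewise maximal coupling changes at most $o/20$ outputs in expectation. Markov's inequality gives property 3. ∎

## C. Tools for the lower bounds

### C.1. Proof of Proposition 4.1

Fix $V=uv^\top/d$. By Mehler's formula, the density of one sample relative to independent standard Gaussians is $\sum_k\tau^kh_k(\langle X_i,V\rangle)h_k(y_i)$. Here the $h_k$ are the orthonormal Hermite polynomials. Two such densities have inner product $(1-\tau^2q)^{-1}$, where $q=\langle V,V'\rangle$.

For independent $V,V'$, the odd moments of $q$ vanish. The even moments satisfy $\mathbb Eq^k\le\{(k-1)!!\}^2d^{-k}\le k!\,d^{-k}$. Moreover $|q|\le1$.

The coefficient $\binom{n+k-1}{k}$ is at most $(2n)^k/k!$ for $k\le n$, and at most $4^k$ for $k>n$. Thus the $\chi^2$-divergence of the whole sample is

$$\mathbb E(1-\tau^2q)^{-n}-1\le\sum_{k\ge2}(2s)^k+\sum_{k>n}(4s)^k\le40s^2.$$

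This bounds $\mathbb E\,{\rm KL}(Q^X\|N(0,I_n))$. Apply Lemma 4.2 with $p=2$ and $G_2=\emptyset$, and then Jensen's inequality. ∎

### C.2. Proof of Proposition 4.2

**Step 1: the measures.** Let $f$ lie in the span of $x^p,\dots,x^J$, and let $\|f\|$ be its supremum norm on $[0,1/2]$. Markov's polynomial inequality states that $\|g'\|\le4J^2\|g\|$ on this interval whenever $\deg g\le J$. Since $f$ vanishes to order $p$ at zero, Taylor's formula gives

$$|f(s)|\le s^p\|f^{(p)}\|\le\eta^p\|f\|.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\omega=\omega_+-\omega_-$ of total mass at most $\eta^p$ satisfies $\int x^k\,d\omega=s^k$ for $p\le k\le J$.

Let $\mu_k,\mu'_k$ be the $k$th moments of $\mu,\mu'$. They agree for $p\le k\le J$. For every $k\ge1$, both lie between $0$ and $\frac12(s^k+\eta^p2^{-k})$. Consequently,

$$\sum_{k\ge j}\mu_k^2\le\eta^{2j}\ \text{ and }\ \sum_{k\ge j}\mu_k'^2\le\eta^{2j}\quad(1\le j\le p),\qquad\sum_{k\ge p}(\mu_k-\mu_k')^2\le4^{-J}. \tag{C.1}$$

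**Step 2: the densities.** Call a set $H$ of edges *even* if every vertex has even degree in $H$. Such a set is an edge-disjoint union of cycles. Let $a_k$ be the number of even sets with $2k$ edges. On a typical graph, with $w=1/(200m^2)$,

$$\sum_ka_kw^k\le\prod_{\text{cycles }\gamma}(1+w^{|\gamma|/2})\le\exp\Big(\sum_{j\ge1}2^{-j}\Big)=e.$$

Hence $a_k\le(30m)^{2k}$ for $k\ge1$.

Let $U$ be uniform on $\{\pm1\}^n$. Expand $\prod_{i\in G}(1+D_{e_i}y_i)$ and average over (4.1). Only even sets survive, so

$$\frac{d(Q_\mu)_G}{dU_G}(y)=\sum_{H\subset G\text{ even}}\frac{\mu_{|H|/2}}{(30m)^{|H|/2}}\prod_{i\in H}y_i. \tag{C.2}$$

The products $\prod_{i\in H}y_i$ are orthonormal under $U$.

**Step 3: the coupling.** Let $G_j$ be the set of edges that lie on no cycle shorter than $2j$. A nonempty even subset of $G_j$ has at least $2j$ edges. By (C.1) and (C.2), for $j\le p$,

$${\rm KL}\big((Q_\mu)_{G_j}\|U_{G_j}\big)\le\chi^2\big((Q_\mu)_{G_j}\|U_{G_j}\big)\le\eta^{2j}.$$

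Every edge in $G_j\setminus G_{j+1}$ lies on a cycle of length $2j$. Therefore

$$|G_j\setminus G_{j+1}|\le\min\{2j(10m)^{2j},n\}\le(20^j\nu_j)^2.$$

By Lemma 4.2, $Q_\mu$ is within $\mathsf W$-distance $\sum_{j<p}(20\eta)^j\nu_j$ of $(Q_\mu)_{G_p}\otimes U_{G_p^c}$. The same holds for $\mu'$.

Finally, (C.1) and (C.2) show that the densities of $(Q_\mu)_{G_p}$ and $(Q_{\mu'})_{G_p}$ differ by at most $2^{-J}$ in $L^2(U)$, and hence in $L^1(U)$. The two intermediate laws are therefore within $\mathsf W$-distance $n2^{-J}$. The triangle inequality completes the proof. ∎

## D. Tools for the upper bound in Theorem 2.2

### D.1. Concentration inequalities

The definitions give $\beta\le\sqrt m/d$ and $\beta/\lambda\le1/(C_0^2d)$. For a fixed matrix $W$, the variable $\langle N_k,W\rangle$ has variance at most $\|W\|_{\rm F}^2/d$. Its summands are bounded by $2\|W\|_\infty/\lambda$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

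$$|\langle N_k,W\rangle|\le C\Big(\|W\|_{\rm F}\sqrt{x/d}+x\|W\|_\infty/\sqrt m\Big). \tag{D.1}$$

**Lemma D.1.** *The following hold with high probability.*

1. *Every $N_k$ has operator norm at most $1$.*
2. *No location occurs more than $\ell$ times.*
3. *For all matrices $W$ and all $h>0$,*

$$\frac1\lambda\sum_{i\in I_1}(|W_{e_i}|-h)_+\le\frac\beta h\|W\|_{\rm F}^2+\|W\|_*. \tag{D.2}$$

**Proof.** The summands of $N_k$ have operator norm at most $2/\lambda$. Their matrix variance is at most $n_0/(d\lambda^2)\le1/(C_0^2\ell)$. Since $\lambda\ge C_0\ell^2$, the matrix Bernstein inequality gives the first claim.

The multiplicity of a location is binomial with mean at most $1$. It exceeds $\ell$ with probability at most $(e/\ell)^\ell$, and a union bound gives the second claim.

For the third, homogeneity allows us to take $\|W\|_*=1$. Then $\|W\|_\infty\le1$, so only $h\le1$ matters. For fixed $h$, let $Z_h$ be the supremum over $\|W\|_*\le1$ of $\sum_{i\in I_1}(|W_{e_i}|-h)_+$ minus its mean. With independent signs $\varsigma_i$, symmetrization, contraction and the matrix Bernstein inequality give

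$$\mathbb EZ_h\le C\,\mathbb E\Big\|\sum_{i\in I_1}\varsigma_iE_i\Big\|_{\rm op}\le C\big(\sqrt{n_0\ell/d}+\ell\big)\le C\sqrt m.$$

The summands are bounded by $1$ and have total variance at most $n_0/d^2\le1$. Talagrand's inequality therefore gives $Z_h\le2\mathbb EZ_h+C\ell$ with probability at least $1-d^{-4}$.

The map $h\mapsto Z_h$ is $2n$-Lipschitz. A union bound over a grid of mesh $1/n$ yields $\sup_hZ_h\le\lambda$ when $C_0$ is large. To bound the mean, use $(|w|-h)_+\le w^2/h$. ∎

For $\theta\in\mathcal T$, inequality (D.2) implies

$$\langle Y_1(\theta),W\rangle\le\frac{4oh}{\lambda}+\frac{2\beta}{h}\|W\|_{\rm F}^2+2\|W\|_*.$$

Optimizing over $h$, with $C_0\ge6$, gives

$$\langle Y_1(\theta),W\rangle\le\sqrt{o/d}\,\|W\|_{\rm F}+2\|W\|_*. \tag{D.3}$$

### D.2. Proof of Proposition 4.3

Fix $p\le p_0$. Condition on all batches except the first, and suppose that no location occurs in them more than $\ell$ times. Put

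$$F(\theta)={\rm clip}_{t_p}\Phi_p\big((N_k+Y_k(\theta))\big).$$

For each fixed $\theta$, this matrix does not involve the first batch.

Both $[\,\cdot\,]$ and ${\rm clip}_t$ are Euclidean projections onto convex sets, so they are contractions in Frobenius norm. Hence

$$\|F(\theta)-F(\theta')\|_{\rm F}\le6^{2p}\sum_{k=2}^{2p}\|Y_k(\theta-\theta')\|_{\rm F}. \tag{D.4}$$

We have $\|F(0)\|_{\rm F}\le6^{2p}\sqrt d$ and $\|F(0)\|_\infty\le6^{2p}$. By (D.1), $\langle N_1,F(0)\rangle\le C\ell\,6^{2p}$ with probability at least $1-2/d$. This settles the case $o=0$.

Let $o\ge1$. For $\theta\in\mathcal T$, we have $\|Y_k(\theta)\|_{\rm F}^2\le8o\ell/\lambda^2$. Thus

$$\|F(\theta)-F(0)\|_{\rm F}\le Cp\,6^{2p}\sqrt{o\ell/m},\qquad\|F(\theta)-F(0)\|_\infty\le2t_p.$$

At most $d^{12o}$ vectors in $\mathcal T$ have all their coordinates in $d^{-3}\mathbb Z$. Apply (D.1) to each of them with $x=13o\ell$. With probability at least $1-2/d$, they all satisfy

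$$\langle N_1,F(\theta)-F(0)\rangle\le C\ell o\Big(\frac{p\,6^{2p}}{\sqrt n}+\frac{t_p}{\sqrt m}\Big)\le\ell^{6p}\frac o{\nu_p}.$$

The last step uses $t_p/\sqrt m\le2\ell^{4p}/\nu_p$.

By (D.4), rounding $\theta$ to this grid changes $F(\theta)$ by at most $6^{2p}/d$ in Frobenius norm. When $\|N_1\|_{\rm op}\le1$, the inner product with $N_1$ changes by at most $6^{2p}$. This proves (4.2). Lemma D.1 and a union bound over $p$ show that $(N_k)$ is quiet. Feasibility of $S$ follows by taking $y'=y^\circ$. ∎

### D.3. Proof of Proposition 4.4

Let $S_0$ be the part of the singular value decomposition of $S$ with singular values at most $5$. This matrix is deterministic. For $p\le p_0$, put

$$z=\sum_a\sigma_a(S_0)^{2p},\qquad K=(S_0S_0^\top)^{p-1}S_0,\qquad\Gamma=(N_2+S_0)(N_3+S_0)^\top\cdots(N_{2p}+S_0).$$

Then $\langle S_0,K\rangle=z$ and $\|K\|_{\rm F}^2\le25^{p-1}z$. Our aim is to bound $z$.

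**Step 1: properties of the uncontaminated data.** We claim that with high probability, for all $p\le p_0$,

$$\|\Gamma-K\|_\infty\le\frac{t_p}3,\qquad\langle N_1+S_0,\Gamma\rangle\ge z-\ell^{3p},\qquad\frac1\lambda\sum_{i\in I_1}K_{e_i}^2\le\ell^2\beta\|K\|_{\rm F}^2. \tag{D.5}$$

The third statement follows from Markov's inequality and a union bound over $p$.

For the other two, let $\Gamma_j$ and $K_j$ be the products of the first $j$ factors of $\Gamma$ and $K$, with $\Gamma_0=I$. Let $N_{(i)}$ be the noise matrix in the $i$th factor, transposed where appropriate. Telescoping gives

$$\Gamma_j-K_j=\sum_{i=1}^j\Gamma_{i-1}N_{(i)}K_{i,j}, \tag{D.6}$$

where $K_{i,j}$ is the product of factors $i+1,\dots,j$ of $K$.

We apply (D.1), with $x=10\ell$, to $N_{(i)}$ conditionally on the earlier factors. We do so only when those factors have operator norm at most $6$, which is the case on the event of Lemma D.1. For every entry of the $i$th term in (D.6), this gives the bound

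$$C\ell\Big(\frac{6^j}{\sqrt d}+\frac{\|\Gamma_{i-1}\|_\infty\|K_{i,j}\|_\infty}{\sqrt m}\Big).$$

The matrix $S_0$ is obtained from $S$ by an orthogonal projection on either side. Its rows and columns therefore have norm at most $\beta\sqrt d\le\sqrt{m/d}$. Hence a product of $a\ge1$ factors of $K$ has entries at most $5^a\sqrt{m/d}$.

It follows that each term with $i<j$ has entries at most $C\ell\,6^j/\sqrt d$. For $i=j\ge2$, write $\Gamma_{j-1}=K_{j-1}+(\Gamma_{j-1}-K_{j-1})$. With $b_0=1$ and $b_j=\|\Gamma_j-K_j\|_\infty$ for $j\ge1$, we obtain

$$b_j\le C\ell\Big(\frac{j6^j}{\sqrt d}+\frac{b_{j-1}}{\sqrt m}\Big).$$

By induction, $b_j\le(C\ell)^j(d^{-1/2}+m^{-j/2})$ with a larger $C$. Taking $j=2p-1$ proves the first statement of (D.5).

Next, $\langle N_1+S_0,\Gamma\rangle-z=\langle N_1,\Gamma\rangle+\langle S_0,\Gamma-K\rangle$. By (D.6), this is a sum of $2p$ terms $\langle N_k,W_k\rangle$. Each $W_k$ is independent of $N_k$ and has operator norm at most $6^{2p}$. By (D.1), each term has absolute value at most $C\ell\,6^{2p}$. This proves the second statement.

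The rest of the proof is deterministic, on the events of Lemma D.1 and (D.5).

**Step 2: the large singular values.** Let $S'$ be feasible with rank at most $r'$, and let $y'$ be as in Definition 4.1. Put $N_k'=Y_k(y')-S'$, $\theta=y^\circ-y'\in\mathcal T$, and $\Delta=S-S_0-S'$. Then

$$A_k:=Y_k(y^\circ)-S'=N_k'+Y_k(\theta)=N_k+S_0+\Delta. \tag{D.7}$$

In particular, $S-S'=N_1'-N_1+Y_1(\theta)$. By (D.3), for every $W$,

$$\langle S-S',W\rangle\le4\|W\|_*+\sqrt{o/d}\,\|W\|_{\rm F}. \tag{D.8}$$

Suppose that $S-S'$ has $a$ singular values above $5$. Take for $W$ the sum of the corresponding $a$ unit rank-one matrices. Then (D.8) gives $5a\le4a+\sqrt{ao/d}$, so $a\le o/d$.

By Weyl's inequality, $S$ has at most $r'+o/d$ singular values above $5$. Therefore

$$\operatorname{rank}\Delta\le\varrho:=2r'+o/d.$$

Now use (D.8) with $W=\Delta$, together with $\|S_0\|_{\rm op}\le5$. This gives $\|\Delta\|_{\rm F}^2\le9\|\Delta\|_*+\sqrt\varrho\,\|\Delta\|_{\rm F}$, and hence

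$$\|\Delta\|_{\rm F}\le10\sqrt\varrho,\qquad\|\Delta\|_*\le10\varrho. \tag{D.9}$$

**Step 3: the small singular values.** Let $\Phi=\Phi_p((A_k))$. We bound $\langle A_1,\Phi\rangle$ from both sides.

By (D.7), $A_k$ has at most $\varrho$ singular values above $6$. Thus $[A_k]-(N_k+S_0)$ has rank at most $2\varrho$. It follows that $Z=\Phi-\Gamma$ has rank at most $4p\varrho$ and operator norm at most $6^{2p}$. So both $\|Z\|_*$ and $\|Z\|_{\rm F}^2$ are at most $C^p\varrho$. With (D.5) and (D.9), we obtain

$$\langle A_1,\Phi\rangle=\langle N_1+S_0,\Gamma\rangle+\langle N_1+S_0,Z\rangle+\langle\Delta,\Phi\rangle\ge z-\ell^{3p}-C^p\varrho. \tag{D.10}$$

For the upper bound, write $\Phi={\rm clip}_{t_p}\Phi+V$. Since $(N_k')$ is quiet, (D.7) gives

$$\langle A_1,{\rm clip}_{t_p}\Phi\rangle\le\ell^{6p}\Big(1+\frac o{\nu_p}\Big)+\frac{4ot_p}\lambda\le2\ell^{6p}\Big(1+\frac o{\nu_p}\Big). \tag{D.11}$$

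By the first statement of (D.5), every entry of $V$ satisfies

$$|V_e|\le(|K_e|-t_p/3)_++(|Z_e|-t_p/3)_+.$$

Recall that $A_1=Y_1(y^\circ)-S'$ and $\|S'\|_\infty\le\beta$. Apply (D.2) to $Z$ and the third statement of (D.5) to $K$. This yields

$$\begin{aligned}\langle A_1,V\rangle&\le\frac1\lambda\sum_{i\in I_1}|V_{e_i}|+\beta\sum_e|V_e|\\&\le\frac{3\beta}{t_p}\Big\{(\ell^2+1)\|K\|_{\rm F}^2+2\|Z\|_{\rm F}^2\Big\}+\|Z\|_*\le\frac z2+C^p\varrho.\end{aligned} \tag{D.12}$$

The last step uses $\beta/t_p\le\ell^{-4p}$, which holds because $m\le d$.

Since $\nu_p\le\sqrt n\le d$, we have $\varrho\le2r'+o/\nu_p$. Combining (D.10)–(D.12) gives

$$z\le\ell^{7p}(r'+o/\nu_p).$$

**Step 4: conclusion.** The rank of $S_0$ is at most $\bar r$. By Hölder's inequality, for every $p\le p_0$,

$$\|S_0\|_{\rm F}^2\le\bar r^{\,1-1/p}z^{1/p}\le\ell^7\,\bar r^{\,1-1/p}(r'+o/\nu_p)^{1/p}.$$

In (2.1), the term $p_0$ is at most $C\bar r$, and every later term is at least $\bar r/e$. Restricting the infimum to $p\le p_0$ thus costs only a constant factor. Since $S-S'=S_0+\Delta$, the claim follows from (D.9) and $r'\le r_{\rm eff}(r')$. ∎

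## E. Proof of Theorem 2.1

### E.1. Lower bound

By Lemma B.1, it suffices to show that $(R^*)^2\ge cx/m$ for $o\ge1$, where

$$x=0.01\min\{\bar r,\ o/\sqrt n,\ m\}.$$

Put $s=x/\bar r$ and $\tau^2=s/m$. For $0\le a\le\bar r$, let $\Pi_a$ be the prior

$$B^*=\frac{\tau}{\sqrt2\,d}\sum_{b\le a}u_bv_b^\top,\qquad\sigma^2=1-\frac{a\tau^2}2.$$

Given the covariates, consider $\sqrt2\,y^\circ$ under $\Pi_{a-1}$ and under $\Pi_a$. In both cases it is a sum of two independent vectors.

- The first has the same law under both priors. It consists of the first $a-1$ components and Gaussian noise of variance $1-(a-1)\tau^2$.
- The second has law $N(0,I_n)$ under $\Pi_{a-1}$ and law $Q^X$ under $\Pi_a$.

Adding a common vector does not change the number of unequal coordinates. By Proposition 4.1 and the triangle inequality, the outputs under $\Pi_0$ and $\Pi_{\bar r}$ can be coupled with at most $5\bar rs\sqrt n\le0.05\,o$ differences in expectation.

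For any $a\ge1$, the variable $\|\sum_{b\le a}u_bv_b^\top\|_{\rm F}^2$ has mean $ad^2$ and variance $2a(a-1)d^2$. Hence, with high probability,

$$\tfrac12ad^2\le\Big\|\sum_{b\le a}u_bv_b^\top\Big\|_{\rm F}^2\le2ad^2. \tag{E.1}$$

Under $\Pi_{\bar r}$, this gives $x/(4m)\le\|B^*\|_{\rm F}^2\le1$. Apply Lemma 4.1 with $\mathcal S=\{0\}$. ∎

### E.2. Upper bound

We use a simpler version of Section 4.4. Take two batches of size $n_0=\lfloor n/2\rfloor$. In this subsection, put

$$Y_k(w)=\frac1{n_0}\sum_{i\in I_k}w_iX_i,\qquad N_k=Y_k(y^\circ)-B^*,\qquad\lambda=C_0\sqrt{d/n},\qquad T=\ell^3\frac dn\Big(1+\frac o{\sqrt n}\Big).$$

Let $\mathcal T$ be the set of $\theta\in[-2\ell,2\ell]^n$ with at most $2o$ nonzero coordinates. Call $(N_1',N_2')$ quiet if both matrices have operator norm at most $\lambda$, and

$$|\langle N_1'+Y_1(\theta),\,N_2'+Y_2(\theta)\rangle|\le T\quad\text{for all }\theta\in\mathcal T.$$

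Let $\hat B$ be a matrix of least rank such that $(Y_k(y')-\hat B)$ is quiet for some $y'\in[-\ell,\ell]^n$ within $o$ changes of the observed outputs. Put $\hat r=\max\{1,\operatorname{rank}\hat B\}$.

**The true noise is quiet.** For fixed $W$ and $x\le n$, Bernstein's inequality for subexponential variables gives $|\langle N_k,W\rangle|\le C\|W\|_{\rm F}\sqrt{x/n}$ with probability at least $1-2e^{-x}$. A net of the rank-one matrices yields $\|N_k\|_{\rm op}\le\lambda$ with high probability. Thus $\|N_k\|_{\rm F}\le C_0d/\sqrt n$.

By independence of the batches, the following also hold with high probability.

- We have $|\langle N_1,N_2\rangle|\le\ell d/n$.
- We have $|\langle X_i,N_k\rangle|\le\ell d/\sqrt n$ whenever $i\notin I_k$.
- The matrix $(\langle X_i,X_j\rangle)_{i\in I_1,j\in I_2}$ has operator norm at most $Cd\sqrt n$. Indeed, given the second batch, it has the law of an $n_0\times n_0$ standard Gaussian matrix times a matrix of norm at most $Cd$.

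For $\theta\in\mathcal T$, we have $\|\theta\|_1\le4\ell o$ and $\|\theta\|_2^2\le8\ell^2o$. The three bounds therefore show that $(N_1,N_2)$ is quiet. Also $y^\circ\in[-\ell,\ell]^n$ with high probability. Hence $\operatorname{rank}\hat B\le\operatorname{rank}B^*$.

**A bound in terms of $\hat r$.** Put $D=B^*-\hat B$, $\theta=y^\circ-y'$ and $N_k'=Y_k(y')-\hat B$. Then $N_k+D=N_k'+Y_k(\theta)$. Since both tuples are quiet,

$$\|D\|_{\rm F}^2\le2T+|\langle N_1+N_2,D\rangle|.$$

Let $B_j$ be a best rank-$j$ approximation of $B^*$. With high probability, $|\langle N_k,B^*-B_j\rangle|\le\lambda\|B^*-B_j\|_{\rm F}$ for all $j\le d$. Moreover, $\|B^*-B_{\hat r}\|_{\rm F}\le\|D\|_{\rm F}$. The matrix $B_{\hat r}-\hat B$ thus has rank at most $2\hat r$ and Frobenius norm at most $2\|D\|_{\rm F}$.

It follows that $|\langle N_k,D\rangle|\le C\lambda\sqrt{\hat r}\,\|D\|_{\rm F}$. We conclude that

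$$\|D\|_{\rm F}^2\le C(T+\hat r\lambda^2).$$

**A bound in terms of $\bar r$.** The unit vectors with at most $2o$ nonzero coordinates have Gaussian width at most $C\sqrt{o\ell}$. The unit matrices of rank at most $2\bar r$ have width at most $C\sqrt{\bar rd}$. By Chevet's inequality and Gaussian concentration, with high probability

$$\langle Y_1(\theta),D\rangle\le\frac Cn\big(\sqrt{o\ell}+\sqrt{\bar rd}\big)\|\theta\|_2\|D\|_{\rm F}.$$

Since $D=N_1'-N_1+Y_1(\theta)$, this gives

$$\|D\|_{\rm F}^2\le C\ell^3\{\bar rd/n+(o/n)^2\}.$$

Report $\hat B$ and $\hat R^2=\ell^4\psi_{\rm cs}(\hat r)$. If this value exceeds $1$, or if $\hat B$ does not exist, report $(0,1)$ instead. The two bounds above give validity. The size bound follows from $\hat r\le r$. ∎

## F. Proof of Theorem 2.2

### F.1. Lower bound

Let $C_1$ be a large numerical constant. If $\bar r\le C_1r$, then $r_{\rm eff}\le C_1r$ and Lemma B.1 suffices. Assume that $\bar r>C_1r$. By the same lemma, it is enough to show that

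$$(R^*)^2\ge\frac{cx}{m\ell^2},\qquad\text{where }x=\min\{r_{\rm eff}(r),\,m/\ell\}.$$

**Step 1: the parameters.** Put $s_*=x/(2\bar r)\le1/2$. By (2.1), for every $j\ge1$,

$$\bar rs_*^j\le2^{-j}(r+o/\nu_j)\le\max\{r,\,o/\nu_j\}.$$

Let $p$ be the least positive integer with $\bar rs_*^p\le r$. Then

$$\bar rs_*^j\nu_j\le o\quad\text{for all }1\le j<p. \tag{F.1}$$

Take $J=\lceil6\log_2d\rceil\ge p$ and $\eta=10^{-4}s_*$. Let $s,\mu,\mu'$ be given by Proposition 4.2.

**Step 2: the priors.** For $0\le a\le\bar r$, let $\Pi_a$ be the law of

$$M=\frac12\sum_{b=1}^{\bar r}D_b.$$

Here the $D_b$ are independent and of the form (4.1), drawn with $\mu$ for $b\le a$ and with $\mu'$ for $b>a$. The outputs have law $P_M$. We take $\Pi'=\Pi_0$ and $\Pi=\Pi_{\bar r}$.

Both $\mu$ and $\mu'$ have mean at most $\eta$. Thus an entry of $M$ is a sum of independent symmetric variables with total variance at most $\bar r\eta/(120m)\le10^{-6}/\ell$. Each summand is bounded by $m^{-1/2}\le\ell^{-2}$. Bernstein's inequality and a union bound give

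$$\mathbb P(\|M\|_\infty>1/2)\le d^{-8}.$$

The same bound holds when one summand is omitted.

**Step 3: the coupling.** The expected number of cycles of length $2j$ is at most $n^{2j}d^{2j}d^{-4j}=m^{2j}$. By Markov's inequality, the graph is typical with probability at least $1-\sum_{j\ge1}100^{-j}>0.98$. Fix a typical graph.

To compare $\Pi_{a-1}$ with $\Pi_a$, condition on $M^0=\frac12\sum_{b\ne a}D_b$. Suppose that $\|M^0\|_\infty\le1/2$. A draw from $P_{M^0+D/2}$ can then be made from a draw from $P_D$. Independently for each $i$, keep the $i$th sign with probability $1/2$, and otherwise replace it by a new sign with mean $2M^0_{e_i}$.

This operation does not involve $D$. Applied to two coupled vectors with the same randomness, it creates no new differences. The two conditional output laws are therefore within distance $\mathsf W(Q_\mu,Q_{\mu'})$. When $\|M^0\|_\infty>1/2$, we bound the distance by $n$.

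Sum over $a$, and use Proposition 4.2 and (F.1). The $\mathsf W$-distance between the output laws under $\Pi$ and $\Pi'$ is at most

$$2\bar r\sum_{j<p}(20\eta)^j\nu_j+\bar rn(2^{-J}+d^{-8})\le2o\sum_{j\ge1}(0.002)^j+2d^{-3}\le0.01(o+1).$$

By Markov's inequality, more than $o$ differences occur with probability at most $0.01$. Including the atypical graphs, property 3 of Lemma 4.1 holds.

**Step 4: the separation.** Let $\mathcal S$ be the set of all matrices of rank at most $r$. Under $\Pi'$, the expected number of nonzero summands is at most $\bar r\eta^p\le10^{-4}r$. Together with Step 2, this gives property 1.

Under $\Pi$, write $M=M_1+M_2$, where $M_1$ collects the summands drawn from the component $\frac12\delta_s$ of $\mu$. Put $\tau^2=s/(120m)$. With probability at least $0.95$, all of the following hold.

- The rank of $M_2$ is at most $r$, by the argument just given.
- The matrix $M_1$ has at least $\bar r/4$ summands, since their number is binomial with mean $\bar r/2$.
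- We have $\|M_1\|_{\rm F}^2\ge\tau^2d^2\bar r/8$, by (E.1).
- We have $\|M_1\|_{\rm op}\le C\tau d$. Indeed, $M_1/\tau$ is a product of two random sign matrices, each of operator norm at most $C\sqrt d$.

Every $M'$ of rank at most $r$ then satisfies

$$\|M-M'\|_{\rm F}^2\ge\|M_1\|_{\rm F}^2-2r\|M_1\|_{\rm op}^2\ge\frac{\tau^2d^2\bar r}{16},$$

provided that $C_1$ is large. Since $\tau^2\bar r\ge cx/(m\ell^2)$, the matrix $B^*=M/d$ has squared distance at least $cx/(m\ell^2)$ from $\mathcal S$. Its rank is at most $\bar r$, so property 2 holds. Lemma 4.1 completes the proof. ∎

### F.2. Upper bound

Let $\hat S$ be a feasible matrix of least rank, and put $\hat r=\max\{1,\operatorname{rank}\hat S\}$. Report

$$\hat B=\frac{\hat S}{\beta d},\qquad\hat R^2=\ell^{10}\Big\{r_{\rm eff}(\hat r)\frac dn+\frac on\Big\}.$$

If no matrix is feasible, or if this value exceeds $1$, report $(0,1)$ instead.

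With probability at least $0.9$, the events of Propositions 4.3 and 4.4 both hold. The first gives $\operatorname{rank}\hat S\le\operatorname{rank}B^*$. Hence $\hat r\le\bar r$, and $\hat R^2\le\ell^{10}\psi_{\rm mc}(r)$ whenever $\operatorname{rank}B^*\le r$.

Since $(\beta d)^{-2}\le C\ell^2/m$, the second event gives

$$\Big\|\frac{\hat S}{\beta d}-B^*\Big\|_{\rm F}^2\le C\ell^9\Big\{r_{\rm eff}(\hat r)\frac dn+\frac on\Big\}.$$

The pair is therefore valid. ∎

## G. Proof of Proposition 2.1

Clip the observed outputs to $[-1,1]$. They now form an uncontaminated sample with some mean matrix $\tilde M$. The entries of $\tilde M-M$ are bounded by $2$, and their average absolute value is at most $2o/n$. In the notation of Section 4.4, $\tilde S=\beta\tilde M$ therefore satisfies $\|\tilde S-S\|_{\rm F}^2\le4o/d$.

Let $\hat S$ minimize $\|A-Y_1(y)\|_{\rm F}^2+2\|A\|_*$, and put $D=\tilde S-\hat S$. By Lemma D.1, $\|Y_1(y)-\tilde S\|_{\rm op}\le1$ with high probability. On this event, Theorem 1 of [12] states that

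$$\|D\|_{\rm F}^2\le\inf_A\big\{\|A-\tilde S\|_{\rm F}^2+(1+\sqrt2)^2\operatorname{rank}A\big\}.$$

Taking $A=S$ gives $\|D\|_{\rm F}^2\le4o/d+6r$ whenever $\operatorname{rank}B^*\le r$.

Given the first batch, the statistic $T=\langle Y_2(y)-\hat S,\,Y_3(y)-\hat S\rangle$ has mean $\|D\|_{\rm F}^2$ and variance at most $1+2\|D\|_{\rm F}^2/d$. By Chebyshev's inequality, with probability at least $0.95$,

$$\big|T-\|D\|_{\rm F}^2\big|\le\tfrac12\|D\|_{\rm F}^2+C.$$

On this event $\|\hat S-S\|_{\rm F}^2\le4(T+C)_++8o/d$, whatever the rank. The right-hand side is computable from the data, and it is at most $C(r+o/d)$ when $\operatorname{rank}B^*\le r$. Report $\hat B=\hat S/(\beta d)$, and let $\hat R^2$ be this right-hand side multiplied by $(\beta d)^{-2}\le C\ell^2/m$. ∎
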